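\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{df}{Definition}[section]
\numberwithin{equation}{section}

\title{\bf A Short Proof of the Uniform Approximation Theorem for Manneville-Pomeau Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note we give a short proof of the theorem of Lopes and Pumi that their numerical approximation to the bidimensional copula of a Manneville-Pomeau process converges uniformly. The setting is theirs: a parameter in $(0,1)$, an almost everywhere strictly increasing observable, a typical orbit, and nested grids with mesh tending to zero. We write the copula and its approximation as sums of measures of intervals and compare them term by term. This gives an explicit error bound and needs no bound on the invariant density. The formulas for the copulas, in two and more dimensions, are also proved.
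\end{abstract}

\section{Introduction}

Copulas and measure-preserving transformations are closely related (see Koles\'arov\'a et al.\ (2008) and the survey by Pumi and Lopes (2014)). For the processes generated by the Manneville-Pomeau transformation, the copulas were found by Lopes and Pumi (2013), henceforth LP.\footnote{Statement numbers and comments refer to the 2011 arXiv version of LP.} Their formula involves an invariant measure, its quantile function, and the discontinuities and inverse branches of an iterate of the transformation. LP replace each of these by a computable object. Their Theorem 5.1 states that the result converges uniformly to the copula, both as a double limit and as an iterated limit in the two discretization parameters. Our aim is a simpler proof of that theorem.

The only earlier proof we know is the original one. It begins with two propositions on the uniform convergence of the approximate quantile function and inverse branches. A long lemma then treats the two iterated limits and the double limit by separate arguments, and these are adapted once more for an exceptional term of the formula, whose index varies with the discretization. Here we observe that, once empty intervals are allowed, there is no exceptional term and no varying index. The copula and its approximation become sums of $2^h$ terms of the same form, and the triangle inequality gives an error bound that controls all three limits. The bound uses the continuity of the invariant distribution function where LP use a bounded invariant density. This closes a gap, because the density is in fact unbounded (Remark \ref{density}).

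The decomposition along the branches and the approximation scheme are due to LP. The two other ideas we use are classical. One is P\'olya's theorem on uniform convergence of distribution functions, which LP also apply. The other is to absorb the error in the marginals by the Lipschitz property of copulas. This is the usual device for proving consistency of the empirical copula, a subject that goes back to Deheuvels (1979); for ergodic samples, see Faugeras (2015) and Dietrich and Trutschnig (2026). No result from LP or from the theory of empirical copulas is assumed.

Section 2 collects the definitions and an estimate for intervals. Sections 3 and 4 derive the bidimensional and multidimensional formulas. Section 5, which does not depend on Section 4, describes the approximation and proves the theorem. Section 6 concludes.

\section{Background}

Throughout, $s\in(0,1)$ is fixed, $I=[0,1]$, $\|\cdot\|$ is the supremum norm, and $\wedge$, $\vee$ denote minimum and maximum. \emph{The interval $[a,b]$ is empty when $b<a$.}

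\begin{df}
The \emph{Manneville-Pomeau} (MP) \emph{transformation} is $T(x)=x+x^{1+s}\pmod 1$ for $0\le x<1$, with $T(1)=1$.
\end{df}

Both branches of $T$ are strictly convex and increase from $0$ to $1$. By induction, $T^h$ has $2^h$ such branches. Their domains $[a_{h,k},a_{h,k+1})$, $0\le k<2^h$, are the \emph{nodes} of $T^h$, and the last node includes the point $1$. Each node of $T^h$ splits into two nodes of $T^{h+1}$. The inverse of the $k$-th branch extends to an increasing, strictly concave homeomorphism $\tau_{h,k}:I\to[a_{h,k},a_{h,k+1}]$, and
\begin{equation}\label{branch}
T^h(z)\le y\iff z\le\tau_{h,k}(y),\qquad\text{for $z$ in the $k$-th node.}
\end{equation}
When $h$ is fixed we write $a_k$ and $\tau_k$, and $\sum_k$ runs over $0\le k<2^h$.

The map $T$ has an ergodic invariant probability measure $\mu$ equivalent to Lebesgue measure (Pianigiani (1980), Thaler (1980)). Thus $F(x):=\mu[0,x]$ is an increasing homeomorphism of $I$. Its modulus of continuity $\omega(\Delta):=\sup_{|x-y|\le\Delta}|F(x)-F(y)|$ tends to $0$ with $\Delta$.

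\begin{df}
Given $\varphi\in L^1(\mu)$ and a random variable $U_0$ with law $\mu$, the sequence $X_t=\varphi(T^t(U_0))$, $t\ge0$, is an \emph{MP process}. We call $\varphi$ \emph{almost everywhere increasing} (\emph{decreasing}) if it is strictly increasing (decreasing) on a set of full measure.
\end{df}

The \emph{copula} of a vector $(Y_1,\dots,Y_d)$ with continuous marginal distribution functions $H_i$ is the joint distribution function of the uniform variables $H_i(Y_i)$; see Nelsen (2006). Since these variables are uniform, every bidimensional copula satisfies
\begin{equation}\label{lip}
|C(u',v')-C(u,v)|\le|u'-u|+|v'-v|.
\end{equation}
If $\varphi$ is almost everywhere increasing, the $X_t$ have a common continuous distribution function $H$, and $H\circ\varphi=F$ almost everywhere. By the invariance of $\mu$, the copula of $(X_{t_1},\dots,X_{t_d})$, $t_1<\dots<t_d$, is therefore given by
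\begin{equation}\label{rep}
C\big(F(x_1),\dots,F(x_d)\big)=\mu\big\{z:\ T^{t_i-t_1}(z)\le x_i\text{ for all }i\big\}.
\end{equation}

For a probability measure $\nu$ on $I$, let $D(\nu):=\sup_{a,b\in I}|\nu[a,b]-\mu[a,b]|$. Since $\mu[a,b]=(F(b)-F(a))\vee0$, we have, for end points in $I$,
\begin{equation}\label{int}
\big|\nu[a',b']-\mu[a,b]\big|\le D(\nu)+2\omega(\Delta)\qquad\text{if }|a'-a|\le\Delta\text{ and }|b'-b|\le\Delta.
\end{equation}

\begin{lema}[P\'olya]\label{polya}
If probability measures $\nu_n$ converge weakly to $\mu$, then $D(\nu_n)\to0$.
\end{lema}
\begin{proof}
Fix $N$. As $\mu$ has no atoms, $\nu_n(J)\to\mu(J)$ for each of the finitely many intervals $J=[F^{-1}(i/N),F^{-1}(j/N)]$, $0\le i,j\le N$. Every $[a,b]$ lies between two of these whose $\mu$-measures differ by at most $2/N$. Hence $\limsup_n D(\nu_n)\le2/N$.
\end{proof}

\section{MP Copulas: Bidimensional Case}

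We first put the copula in the form on which the rest of the argument depends.

\begin{prop}\label{two}
Let $\varphi$ be almost everywhere increasing, $t\ge0$ and $h\ge1$. The copula $C$ of $(X_t,X_{t+h})$ satisfies
\begin{equation}\label{cop}
C\big(F(x),F(y)\big)=\sum_k\mu\big[a_k,\,x\wedge\tau_k(y)\big],\qquad x,y\in I.
\end{equation}
\end{prop}
\begin{proof}
By \eqref{rep}, the left side is the measure of $\{z:z\le x,\ T^h(z)\le y\}$. By \eqref{branch}, this set meets the $k$-th node in $[a_k,x\wedge\tau_k(y)]$, up to an end point.
\end{proof}

\section{Multidimensional Case}

The same reasoning applies to any number of coordinates. The next statement is Theorem 4.1 of LP, and for $d=2$ it is their Proposition 3.2.

\begin{thm}\label{multi}
Let $\varphi$ be almost everywhere increasing, $d\ge2$, $0\le t_1<\dots<t_d$, $h_i=t_i-t_1$ and $h=h_d$. Given $u_1,\dots,u_d\in I$, put $x_i=F^{-1}(u_i)$, let $\kappa$ be the index of the node of $T^h$ containing $x_1$, and set
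\[
b_k=a_k\vee\min_{2\le i\le d}\tau_{h_i,j(i,k)}(x_i),\qquad j(i,k)=\lfloor k/2^{h-h_i}\rfloor.
\]
Then the copula of $(X_{t_1},\dots,X_{t_d})$ at $(u_1,\dots,u_d)$ equals
\[
\sum_k\mu[a_k,x_1\wedge b_k]=\sum_{k<\kappa}\big(F(b_k)-F(a_k)\big)+\min\{u_1,F(b_\kappa)\}-F(a_\kappa).
\]
\end{thm}
\begin{proof}
The $k$-th node of $T^h$ lies in node $j(i,k)$ of $T^{h_i}$, and $b_k\le a_{k+1}$ because $j(d,k)=k$. By \eqref{branch}, the set in \eqref{rep} therefore meets the $k$-th node in $[a_k,x_1\wedge b_k]$, up to end points. This gives the first expression. The second follows because $b_k\le x_1$ for $k<\kappa$ and the interval is empty for $k>\kappa$.
\end{proof}

\begin{rmk}
LP write $b_k=\min_{i\ge2}c_i$. Here $c_i$ is the least $\tau_{h_i,j}(x_i)$ over those $j$ with $\tau_{h_i,j}(x_i)>a_k$ and $a_{h_i,j}<a_{k+1}$, and $c_i=a_k$ if there is no such $j$. The first condition excludes $j<j(i,k)$, and the second says that $j\le j(i,k)$. So $c_i=a_k\vee\tau_{h_i,j(i,k)}(x_i)$, and the two definitions agree.
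\end{rmk}

\section{Numerical Approximation of the Copula}

Fix $h\ge1$. We recall the scheme of LP, noting the error of each ingredient as it is defined, and then prove that it converges.

\subsection*{Approximating $\mu$ and $F^{-1}$}

Let $z_j=T^j(z_0)$ and $\mu_n=\frac1n\sum_{j=0}^{n-1}\delta_{z_j}$. We assume that $z_0$ is \emph{typical}, meaning that $\mu_n\to\mu$ weakly. By the ergodic theorem, almost every point is typical. A typical orbit is not eventually periodic, since $\mu$ has no atoms. So the $z_j$ are distinct, and they avoid the points $a_k$, which $T^h$ sends to fixed points.

Let $F_n$ be the linear interpolation of $x\mapsto\mu_n[0,x]$ at the points $0,z_0,\dots,z_{n-1},1$. The interpolated function has jumps of size $1/n$, so
\begin{equation}\label{errF}
\|F_n-F\|\le D(\mu_n)+1/n.
\end{equation}
The function $F_n$ increases strictly from $0$ until it reaches $1$. Put $Q_n(u)=F_n^{-1}(u)$ for $u<1$, and $Q_n(1)=1$. Then $F_n(Q_n(u))=u$, and $F_n(x)\le u$ if and only if $x\le Q_n(u)$.

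\subsection*{Approximating the nodes and the inverse branches}

Take an increasing sequence of finite grids $G_m\subset I$, containing $0$ and $1$, with mesh $\Delta_m\to0$. For large $m$, the points $a_1,\dots,a_{2^h-1}$ lie in distinct cells $(p,q]$ of $G_m$, and these are exactly the cells with $T^h(p)>T^h(q)$. The scheme is defined for such $m$, and we consider no others.

Put $a_0^m=0$, $a_{2^h}^m=1$ and $T^*(x)=T^{h-1}(x)+(T^{h-1}(x))^{1+s}$. For $0<k<2^h$, let $(p,q]$ be the cell containing $a_k$, and let $a_k^m$ be the point where the line through $(p,T^*(p))$ and $(q,T^*(q))$ has height $1$. Since $T^*<1$ on even nodes and $T^*\ge1$ on odd nodes, $a_k^m\in[p,q]$.

Define $\tau_k^m:I\to[a_k^m,a_{k+1}^m]$ by linear interpolation of the values $\tau_k^m(T^h(g))=g$, for the grid points $g$ in the $k$-th node, together with $\tau_k^m(0)=a_k^m$ and $\tau_k^m(1)=a_{k+1}^m$ where these are not already prescribed. Between consecutive interpolation points, $\tau_k^m$ and $\tau_k$ take values in the same closed cell. Therefore
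\begin{equation}\label{errG}
|a_k^m-a_k|\le\Delta_m\qquad\text{and}\qquad\|\tau_k^m-\tau_k\|\le\Delta_m.
\end{equation}

\subsection*{Approximating the lag $h$ copula}

For $(u,v)\in I^2$, let $\kappa$ be the largest $k<2^h$ with $F_n(a_k^m)\le u$. The approximation of LP is\footnote{LP leave $Q_n(1)$, and $\kappa$ at $u=1$, undetermined. Our conventions supply these boundary values.}
\begin{equation}\label{app}
C_{m,n}(u,v)=\sum_{k<\kappa}\mu_n\big[a_k^m,\,\tau_k^m(Q_n(v))\big]+\mu_n\big[a_\kappa^m,\,Q_n(u)\wedge\tau_\kappa^m(Q_n(v))\big].
\end{equation}
The following is their Theorem 5.1, with an error bound added.

\begin{thm}\label{main}
Let $s\in(0,1)$, let $\varphi$ be almost everywhere increasing, and let $C$ be the copula of $(X_t,X_{t+h})$, where $t\ge0$ and $h\ge1$. Let $C_{m,n}$ be built from a typical orbit and nested grids with mesh $\Delta_m\to0$. Then
\begin{equation}\label{bound}
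\|C_{m,n}-C\|\le(2^h+2)\,D(\mu_n)+\frac2n+2^{h+1}\omega(\Delta_m).
\end{equation}
Moreover, all the limits in
\[
\lim_{m,n\to\infty}C_{m,n}=\lim_{m\to\infty}\Big(\lim_{n\to\infty}C_{m,n}\Big)=\lim_{n\to\infty}\Big(\lim_{m\to\infty}C_{m,n}\Big)=C
\]
exist at every point of $I^2$, and in each of the three cases the convergence to $C$ is uniform on $I^2$.
\end{thm}

The bound comes from a lemma in which the approximating objects are arbitrary.

\begin{lema}\label{stab}
Let $C$ be as in Proposition \ref{two} and let $\nu$ be a probability measure on $I$. Suppose that points $\alpha_k\in I$ and functions $\sigma_k,Q:I\to I$ satisfy $|\alpha_k-a_k|\le\Delta$, $\|\sigma_k-\tau_k\|\le\Delta$ and $\|F\circ Q-\mathrm{id}\|\le\eta$. Then, for all $u,v\in I$,
\[
\Big|\sum_k\nu\big[\alpha_k,\,Q(u)\wedge\sigma_k(Q(v))\big]-C(u,v)\Big|\le2^h\big(D(\nu)+2\omega(\Delta)\big)+2\eta.
\]
\end{lema}
\begin{proof}
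Put $x=Q(u)$ and $y=Q(v)$. By \eqref{int}, each of the $2^h$ terms is within $D(\nu)+2\omega(\Delta)$ of the corresponding term of \eqref{cop}. The latter terms add up to $C(F(x),F(y))$, which is within $2\eta$ of $C(u,v)$ by \eqref{lip}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $x=Q_n(u)$ and $y=Q_n(v)$. For $k<\kappa$ we have $\tau_k^m(y)\le a_\kappa^m\le x$, and for $k>\kappa$ we have $a_k^m>x$. So \eqref{app} is the same as
\begin{equation}\label{sum}
C_{m,n}(u,v)=\sum_k\mu_n\big[a_k^m,\,x\wedge\tau_k^m(y)\big].
\end{equation}
Since $F_n\circ Q_n=\mathrm{id}$, \eqref{errF} gives $\|F\circ Q_n-\mathrm{id}\|\le D(\mu_n)+1/n$. Lemma \ref{stab} and \eqref{errG} now yield \eqref{bound}. As $D(\mu_n)\to0$ by Lemma \ref{polya}, the double limit is $C$, uniformly. Letting one index at a time tend to infinity in \eqref{bound} gives the same conclusion for the iterated limits. It remains to check that the two inner limits exist.

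Fix $m$. Since $F^{-1}$ and $\tau_k^m$ are uniformly continuous, $Q_n\to F^{-1}$ uniformly and the end points in \eqref{sum} converge uniformly as $n\to\infty$. By \eqref{int}, so does each term.

Fix $n$, $u$ and $v$. By \eqref{sum}, $nC_{m,n}(u,v)$ counts the pairs $(j,k)$ with $j<n$ and $a_k^m\le z_j\le x\wedge\tau_k^m(y)$. We have $a_k^m\to a_k\ne z_j$ and $\tau_k^m(y)\to\tau_k(y)$, so the contribution of a pair is eventually constant in $m$, except possibly when $z_j=\tau_k(y)$. In that case there are two possibilities. If $z_j$ belongs to some grid, then $\tau_k^m(y)=z_j$ for all large $m$. If it belongs to none, then for all large $m$ it is interior to a cell contained in the interior of the $k$-th node, and $\tau_k^m(y)<z_j$ by the strict concavity of $\tau_k$. Either way the contribution is again eventually constant.
\end{proof}

\begin{rmk}
Lemma \ref{stab} does not depend on how the ingredients are computed. The sum in it converges uniformly to $C$ whenever the measure converges weakly to $\mu$, the points converge to the $a_k$, and the functions converge uniformly to the $\tau_k$ and to $F^{-1}$. Also, if $\varphi$ is almost everywhere decreasing, then $H\circ\varphi=1-F$ almost everywhere and the copula is $u+v-1+C(1-u,1-v)$. It is approximated by $u+v-1+C_{m,n}(1-u,1-v)$ with the same bound \eqref{bound}.
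\end{rmk}

\begin{rmk}
The one limit in Theorem \ref{main} that we have not shown to be uniform is the inner limit in $m$ with $n$ fixed, and in general it is not uniform. Suppose that $z_0$ belongs to no grid, and take $n$ so large that $v_0:=F_n(z_h)<1$. Each $C_{m,n}(1,\cdot)$ is right-continuous at $v_0$. In the limit $m\to\infty$, the point $z_0$ is counted for every $v>v_0$ but not for $v=v_0$, while all other contributions are nondecreasing in $v$. So the limit is not right-continuous at $v_0$.
\end{rmk}

\begin{rmk}\label{density}
The proof of Lemma 5.1 in LP takes the density of $\mu$ to be bounded. However, this density lies between two positive multiples of $x^{-s}$ (Thaler (1980)). Our proof does not use that estimate, but it shows that the last term of \eqref{bound} is $O(2^h\Delta_m^{1-s})$.
\end{rmk}

\section{Conclusions}

For an almost everywhere increasing observable, the lag $h$ MP copula and the approximation of Lopes and Pumi are both sums of the measures of $2^h$ possibly empty intervals. Comparing the two sums bounds the error by a part due to the orbit plus a part due to the grid. For a typical orbit and nested grids with vanishing mesh, both parts tend to zero. This gives the uniform convergence of the double limit and of both iterated limits, with no bound on the invariant density.

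\subsubsection*{References}
\small
\begin{description}
\item[] Deheuvels, P. (1979). ``La fonction de d\'ependance empirique et ses propri\'et\'es. Un test non param\'etrique d'ind\'ependance''. {\slshape Acad\'emie Royale de Belgique, Bulletin de la Classe des Sciences} (5), \textbf{65}, 274--292.
\item[] Dietrich, N. and Trutschnig, W. (2026). ``Identifiability, Convergence and Nonparametric Estimation of Bivariate Archimax Copulas''. arXiv:2607.19087.
\item[] Faugeras, O.P. (2015). ``Maximal Coupling of Empirical Copulas for Discrete Vectors''. {\slshape Journal of Multivariate Analysis}, \textbf{137}, 179--186.
\item[] Koles\'arov\'a, A., Mesiar, R. and Sempi, C. (2008). ``Measure-Preserving Transformations, Copul{\ae} and Compatibility''. {\slshape Mediterranean Journal of Mathematics}, \textbf{5}(3), 325--339.
\item[] Lopes, S.R.C. and Pumi, G. (2013). ``Copulas Related to Manneville-Pomeau Processes''. {\slshape Brazilian Journal of Probability and Statistics}, \textbf{27}(3), 322--356. arXiv:1109.2628.
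\item[] Nelsen, R.B. (2006). {\slshape An Introduction to Copulas}. 2nd ed., New York: Springer.
\item[] Pianigiani, G. (1980). ``First Return Map and Invariant Measures''. {\slshape Israel Journal of Mathematics}, \textbf{35}, 32--48.
\item[] Pumi, G. and Lopes, S.R.C. (2014). ``Copulas, Chaotic Processes and Time Series: a Survey''. {\slshape S\~ao Paulo Journal of Mathematical Sciences}, \textbf{8}(2), 241--264.
\item[] Thaler, M. (1980). ``Estimates of the Invariant Densities of Endomorphisms with Indifferent Fixed Points''. {\slshape Israel Journal of Mathematics}, \textbf{37}, 303--314.
\end{description}
\end{document}
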